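# Robust games under convex uncertainty: an impossibility theorem and a billiard dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when equilibrium survives the replacement of a prior by an uncertainty set, if the players have a continuum of types. Consider any decision criterion that depends only on the closed convex hull of the possible payoff vectors, has a closed graph, and maximizes payoff under certainty. We prove that if it ever excludes an undominated action, as maxmin and minimax regret do, then some finite-action game with a polytope as uncertainty set has no $\varepsilon$-equilibrium for small $\varepsilon$. For maxmin, two players and a quadrilateral suffice, contrary to the general existence theorem stated by Aghassi and Bertsimas. We then study which shapes are safe when payoffs are continuous and each player observes one of two scalar signals ranging over a planar convex set. For convex-valued criteria that exclude an undominated action, the answer depends on the chess billiard, a circle map on the boundary of that set. Approximate equilibria always exist if this map is conjugate to a rotation, as it is for every ellipse. They fail for some payoffs if it has an attracting cycle, as it does for an open dense set of smooth ovals. For polygons in general position and analytic ovals, and all but countably many choices of the second signal, they exist for all payoffs exactly when the billiard has no cycle.

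**Key words.** Robust games – Incomplete information – Equilibrium existence – Minimax regret – Circle maps

## 1. Introduction

### 1.1. Equilibrium without a prior

A Bayesian player averages over what he does not know. Aghassi and Bertsimas [1] proposed that he instead optimize against the worst case in an uncertainty set. Their robust-optimization equilibrium needs no prior, and its advantage over the *ex post* equilibrium is that it is meant to exist in every game.

They proved existence for finite games without private information and for finite type spaces. They also stated it for arbitrary type spaces [1, Theorem 8]. The proof of that statement treats the set of behavioral strategies as compact in the supremum norm, which it is not when a type space is infinite.

The infinite case is the natural one for their model. Robust optimization describes uncertainty by polytopes and ellipsoids, and a player who observes a linear function of a point in such a set has a continuum of types. This raises two questions. Does any informative way of choosing without a prior guarantee equilibrium on such sets? If not, which sets are safe?

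### 1.2. Earlier work

With finitely many states, existence is well understood. It holds for minimax regret (Hyafil and Boutilier [11]), for multiple priors (Kajii and Ui [13]), and for maxmin [1, 17]. Nehama [17] showed that it fails for a discontinuous refinement of maxmin. Azrieli and Teper [2] showed that, for continuous monotone preferences, existence in all games is equivalent to uncertainty aversion. Hyafil and Boutilier asked for conditions under which their equilibria exist with continuous types.

For Bayesian games, Milgrom and Weber [15] proved existence under absolutely continuous information. Without that condition, measurable equilibria and even approximate ones can fail to exist (Simon [20], Hellman [8], Simon and Tomkowicz [21]). Hellman and Levy [9] related existence to the structure of common knowledge, and their work is the closest to ours in spirit. The obstacle in that literature is measurability, whereas our negative results allow arbitrary strategies. Whitmeyer [22] found a different conflict between existence and dominance, in games with infinitely many actions.

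We borrow three devices: simulating equations by players, as in Daskalakis, Goldberg and Papadimitriou [4]; Brier's quadratic scoring rule [3]; and an infinite chain of amplifications that defeats a fixed point, as in the liar paradoxes of many-valued logic [7, 19].

### 1.3. Contributions and structure of the paper

Section 2 reviews the chess billiard of a planar convex set $W$. Section 3 defines distribution-free criteria and two-signal games. In the latter, any number of players each observe one coordinate of a point of $W$, and payoffs are continuous. We assume throughout that no boundary segment of $W$ is parallel to an axis. Our results are as follows.

1. In Section 4, we prove that every two-signal game has $\varepsilon$-equilibria for all $\varepsilon>0$ if the billiard is conjugate to a rotation or has a fixed point. This holds for every convex-valued criterion, and covers ellipsoidal uncertainty with two scalar signals (Theorem 1).

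2. In Section 5, we show that an attracting cycle of the billiard produces a two-player maxmin game with no $\varepsilon$-equilibrium for small $\varepsilon$ (Theorem 2). The uncertainty set can be a quadrilateral, with each player knowing his own payoffs. Thus Theorem 8 of [1] is false as stated. The finite-type results of [1] are unaffected.

3. We then show that changing the criterion does not help. A closed-graph, convex-valued, distribution-free criterion that maximizes payoff under certainty guarantees equilibrium if and only if it allows every undominated action. The same condition is necessary even for approximate equilibrium in polyhedral games (Theorems 3 and 4).

4. In Section 6, we obtain a dichotomy for convex-valued criteria that exclude some undominated action. For polygons in general position and analytic ovals, and all but countably many choices of the second signal, approximate equilibria exist for all payoffs exactly when the billiard has no cycle (Theorem 5). Among smooth ovals, failure occurs on an open dense set (Theorem 6).

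### 1.4. Notation

Vectors are in boldface. We write $\Delta_n$ for the simplex of mixed strategies on $n$ actions and $\mathbf e_a$ for the pure action $a$. Compact sets are compared in the Hausdorff metric, and products carry the maximum metric. The distance from $\alpha$ to the nearest integer is $\|\alpha\|$.

## 2. Review of the chess billiard

Call $W\subset\mathbb R^2$ *admissible* if it is compact and convex, has nonempty interior, and has no boundary segment parallel to an axis. Let $I_1,I_2$ be its projections on the axes, and let $\Theta$ be their disjoint union. We call the elements of $\Theta$ types. For a type $\theta$, let $N(\theta)$ be the interval of types on the other axis that form, with $\theta$, a point of $W$.

For $k=1,2$, let $\gamma_k$ exchange the two boundary points that have the same $k$th coordinate. This is an orientation-reversing involution of $\partial W$. It fixes only the two *turning points* at which that coordinate is extremal. The *chess billiard* is the circle homeomorphism $T=\gamma_2\gamma_1$. It appears in John's study of the Dirichlet problem for the wave equation [12]; see [5, 18] for recent work.

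If $Tz=z$, then the point $\gamma_1z=\gamma_2z$ shares both coordinates with $z$. So a fixed point of $T$ is a turning point for both coordinates. We call it an *apex*.

We use the following classical facts [14, Chapters 11 and 12].

* A circle homeomorphism has a periodic point if and only if its rotation number is rational. If that number is $p/q$ in lowest terms, all periodic points have period $q$.
* The rotation number is continuous and monotone in the lift. If it is irrational, it strictly increases when the lift is strictly increased at every point.
* (Denjoy's theorem.) A homeomorphism with irrational rotation number is conjugate to a rotation if it is a $C^2$ diffeomorphism, or if it is piecewise affine [10, Chapter VI].

In arc length, $T$ is piecewise affine when $W$ is a polygon. It is analytic when $\partial W$ is analytic with positive curvature, by the Morse lemma (compare [5, Section 2.1]).

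**Definition 1.** *A **cycle** is a sequence of $n\ge4$ distinct types $\theta_0,\dots,\theta_{n-1}$, each interior to its interval, such that $\theta_{j-1}$ and $\theta_j$ form a boundary point of $W$ for $j=1,\dots,n$, where $\theta_n=\theta_0$.*

Geometrically, a cycle is a closed path of horizontal and vertical chords that avoids the turning points. A periodic point of $T$ traces a cycle unless its orbit under $\gamma_1,\gamma_2$ contains a turning point.

Near each boundary point of a cycle, $\partial W$ is the graph of a homeomorphism $\iota_j$ from a neighborhood of $\theta_{j-1}$ to one of $\theta_j$, and $W$ lies on one side of this graph. The *return map* $R=\iota_n\cdots\iota_1$ is a power of $T$ read in one coordinate, so it is increasing. The cycle is *attracting* if $R$ moves every nearby type other than $\theta_0$ strictly toward $\theta_0$. Reversing a cycle replaces $R$ by $R^{-1}$.

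**Lemma 1.** *Let $W$ be admissible. In each of the following cases, there are coordinates on $I_1$ and $I_2$ in which the stated formula holds for the types $\sigma$ of both axes.*

*(a) If $T$ is conjugate to a rotation, the coordinates range over $[0,1/2]$, and $N(\sigma)=[\,\|\sigma-\varphi\|,\|\sigma+\varphi\|\,]$ for a constant $\varphi\in(0,1/2)$.*

*(b) If $T$ has a fixed point, then either the coordinates range over $[0,\infty]$ and $N(\sigma)=[\,|\sigma-1|,\sigma+1]$, or they range over $[-\infty,\infty]$ and $N(\sigma)=[\sigma-1,\sigma+1]$.*

*Proof.* (a) Some nonatomic probability measure of full support on $\partial W$ is invariant under both involutions. If $T$ has finite order, average arc length over the finite group they generate. Otherwise, take the unique $T$-invariant probability measure, which each $\gamma_k$ preserves because $\gamma_kT\gamma_k=T^{-1}$.

Parametrize $\partial W$ by this measure, starting at a fixed point of $\gamma_1$. Then $\gamma_1(\alpha)=-\alpha$ and $\gamma_2(\alpha)=2\varphi-\alpha$ on $\mathbb R/\mathbb Z$. We may take $\varphi\in(0,1/2)$, since $\gamma_1\ne\gamma_2$. Use the coordinates $\|\alpha\|$ and $\|\alpha-\varphi\|$.

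(b) There are one or two apexes. If there is one, the rest of $\partial W$ is a line on which each $\gamma_k$ has one fixed point and $T$ has none. The arc between these two fixed points tiles the line under the involutions. Parametrize it by $[0,1]$ and extend by reflection, so that $\gamma_1(\alpha)=-\alpha$ and $\gamma_2(\alpha)=2-\alpha$. Use the coordinates $|\alpha|$ and $|\alpha-1|$.

If there are two apexes, the arcs joining them are graphs of homeomorphisms $h_-,h_+:I_1\to I_2$ that agree only at the endpoints. Choose a coordinate on $I_1$ in which $h_-^{-1}h_+$ is translation by $2$. Choose the coordinate on $I_2$ in which $h_-(\sigma)=\sigma-1$. □

## 3. Distribution-free criteria and two-signal games

### 3.1. Formalization of the model

We use the model of [1, Section 7]. There are finitely many players, each with finitely many actions. Player $i$ has a type space $\Theta_i$. The players know a set $V$ of possible pairs $(\mathbf P,\boldsymbol\theta)$ of a payoff array and a type profile, and the payoff arrays in $V$ are bounded. Every type occurs in some element of $V$. A strategy $\mathbf b^i$ is an arbitrary map from $\Theta_i$ to mixed actions.

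Fix a strategy profile $\mathbf b$ and a type $\theta_i$. Each element of $V$ consistent with $\theta_i$ determines a vector that lists the expected payoffs of player $i$'s actions against $\mathbf b^{-i}(\boldsymbol\theta_{-i})$. Let $K_i(\theta_i;\mathbf b)$ be the closed convex hull of these vectors. A player without a prior must choose on the basis of this set. In particular, as in Milnor [16], duplicating a scenario does not affect his choice.

**Definition 2.** *A **criterion** assigns a loss $\ell(K,\mathbf x)\ge0$ to every nonempty compact convex $K\subset\mathbb R^n$ and every $\mathbf x\in\Delta_n$, for all $n$, subject to three conditions:*

1. *$\ell$ is continuous.*
2. *The choice set $C(K)=\{\mathbf x:\ell(K,\mathbf x)=0\}$ is nonempty.*
3. *$C(\{\mathbf u\})$ is the set of maximizers of $\mathbf u\cdot\mathbf x$.*

*The criterion is **convex** if every $C(K)$ is convex.*

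Any choice correspondence with a closed graph that satisfies conditions 2 and 3 arises in this way: take $\ell$ to be the distance to the graph.

**Definition 3.** *A profile $\mathbf b$ is an **$\varepsilon$-equilibrium** if $\ell(K_i(\theta_i;\mathbf b),\mathbf b^i(\theta_i))\le\varepsilon$ for all $i$ and $\theta_i$. It is an **equilibrium** if this holds with $\varepsilon=0$. A game **has approximate equilibria** if it has an $\varepsilon$-equilibrium for every $\varepsilon>0$.*

The maxmin criterion has loss
$$\ell(K,\mathbf x)=\max_{\mathbf x'\in\Delta_n}\min_{\mathbf u\in K}\mathbf u\cdot\mathbf x'-\min_{\mathbf u\in K}\mathbf u\cdot\mathbf x .$$
Its equilibria are the robust-optimization equilibria of [1]. Minimax regret and the Hurwicz criteria are defined in the same way from their own objectives. Maxmin and minimax regret are convex.

An action is *undominated* in $K$ if it is optimal for some $\mathbf u\in K$. By the minimax theorem, this means that no mixed action is strictly better throughout $K$.

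**Definition 4.** *A criterion is **permissive** if $\mathbf e_a\in C(K)$ whenever $a$ is undominated in $K$.*

None of the criteria just named is permissive. On the segment from $(1,0)$ to $(0,3)$, each of them excludes the first action.

**Definition 5.** *A **two-signal game** on an admissible set $W$ is given by a nonempty compact metric space $\Xi$ and a continuous payoff array $\mathbf P(s,t,\xi)$ on $I_1\times I_2\times\Xi$. The possible states are those with $(s,t)\in W$ and $\xi\in\Xi$. Each player's type is either $s$ or $t$, and nobody observes $\xi$.*

If $W$ and $\Xi$ are polytopes and $\mathbf P$ is affine, then $V$ is a polytope. We then call the game *polyhedral*.

### 3.2. Examples

*Example 1. Ellipsoidal uncertainty.* Let the state range over an ellipsoid, with continuous payoffs and two independent linear signals. In suitable coordinates, the ellipsoid is the unit ball and the signals depend only on a point $\mathbf w$ of the unit disc. Writing the state as $(\mathbf w,\sqrt{1-|\mathbf w|^2}\,\xi)$, with $\xi$ in a unit ball, gives a two-signal game on an ellipse. On the disc, $\gamma_1$ and $\gamma_2$ are Euclidean reflections. Hence $T$ is conjugate to a rotation.

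*Example 2. Triangles.* An admissible triangle has four turning points among its three vertices. It therefore has an apex.

*Example 3. A quadrilateral.* Let
$$Q=\{(s,t):\ s+t\le2,\ \ -s+t\le2,\ \ -s-t\le2,\ \ 2s-t\le3\}.$$
The points $(\pm1,\pm1)$ lie in the interiors of its four sides. Following the boundary relations around this square gives
$$s=1+u\ \mapsto\ t=1-u\ \mapsto\ s=-1-u\ \mapsto\ t=-1+u\ \mapsto\ s=1+u/2 .$$
So $Q$ has an attracting cycle.

## 4. Existence of approximate equilibria

We will solve a game with finitely many types and transfer its equilibrium to $W$. Rounding the types is not enough, since a single type can determine another type's worst case. The transfer must preserve the whole set of behaviors that each type considers possible.

Fix a two-signal game and a convex criterion. A *finite model* consists of finite index sets $J_1,J_2$, positions $\operatorname{pos}:J_k\to I_k$, and a partner relation between $J_1$ and $J_2$ in which every index has a partner. It defines a game whose possible signal pairs are the pairs of partners, with payoffs evaluated at their positions.

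In this game the sets $K_i$ depend continuously on the profile, so Kakutani's theorem gives an equilibrium $\mathbf y$. We write $\mathbf y(j)$ for the list of mixed actions played at index $j$.

**Lemma 2.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $\mathbf y$ be an equilibrium of a finite model. Suppose that maps $c:I_k\to J_k$ satisfy, for every type $\theta$:*

*(i) $\operatorname{pos}c(\theta)$ is within $\delta$ of $\theta$;*

*(ii) the sets of pairs $(\operatorname{pos}j,\mathbf y(j))$, for $j\in c(N(\theta))$ and for $j$ a partner of $c(\theta)$, are within distance $\delta$.*

*Then $\mathbf y\circ c$ is an $\varepsilon$-equilibrium. Distances may be measured in any fixed metrics that give $I_1,I_2$ their usual topology.*

*Proof.* Expected payoffs are uniformly continuous in the signals and mixed actions. By (i) and (ii), the set $K_i(\theta;\mathbf y\circ c)$ is therefore uniformly close, for small $\delta$, to the set faced at index $c(\theta)$ in the finite model. The loss is uniformly continuous on the compact space of compact convex subsets of a cube, times the simplex. It vanishes in the finite model. □

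**Theorem 1 (Existence of Approximate Equilibria).** *Let $W$ be admissible, and suppose that $T$ is conjugate to a rotation or has a fixed point. Under every convex criterion, every two-signal game on $W$ has approximate equilibria. The strategies can be taken Borel measurable.*

*Proof.* Fix $\varepsilon$ and take $\delta$ from Lemma 2. Let $Y$ be the product of all players' simplices. In Cases 1 and 2, we measure distance in the coordinates of Lemma 1(a).

**Case 1: $T$ is conjugate to a rotation, and $\varphi$ is rational.** Write $\varphi=p/q$ with $q>1/\delta$, not necessarily in lowest terms. Let $J_1=J_2=\{0,\dots,q\}$ and $\operatorname{pos}m=m/(2q)$. Make $m$ and $m'$ partners if
$$|m-m'|\le 2p\le m+m'\le 2q-2p. \tag{1}$$
Let $[m]$ denote the distance from $m$ to $2q\mathbb Z$. The partners of $m$ form the integer interval from $[m-2p]$ to $[m+2p]$. Its length is
$$2\min\{m,\ 2p,\ q-2p,\ q-m\}. \tag{2}$$

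Define $c:\mathbb R/\mathbb Z\to\mathbb Z/2q\mathbb Z$ to be $2j$ at $j/q$, and $2j+1$ between $j/q$ and $(j+1)/q$. This map is odd and sends $[0,1/2]$ monotonically onto $\{0,\dots,q\}$. Moreover, $c(\alpha\pm\varphi)=c(\alpha)\pm2p$. Hence $c(N(\sigma))$ is exactly the set of partners of $c(\sigma)$, and Lemma 2 applies.

**Case 2: $T$ is conjugate to a rotation, and $\varphi$ is irrational.** We use a nearby rational model. After solving it, we place the unavoidable mismatch where no player notices it.

Assume $\delta<\min\{\varphi,1/2-\varphi\}/16$. Partition $[0,1/2]\times Y$ into finitely many sets of diameter at most $\delta$, and let $M$ be their number. Choose a reduced fraction $p/q$ with $|\varphi-p/q|<q^{-2}$ and with $q$ large in terms of $\varphi,\delta,M$. Let $\mathbf y$ be an equilibrium of model (1).

The *label* of $m$ is the set of the partition that contains $(m/(2q),\mathbf y(m))$, where $\mathbf y(m)$ now lists the players of both signals. Indices with the same label differ by at most $2q\delta$. Call an index *marked* if it is the least or the greatest with its label. At most $2M$ indices are marked.

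We choose an integer $0\le k<q/2-1$ such that the two *cut indices* $[2kp]$ and $[2(k+1)p]$ are

* at distance more than $5$ from every marked index, and
* at distance at least $4q\delta$ from $0$ and from $q$.

The numbers $[2jp]$, for $0\le j\le q/2$, are distinct even integers. So these conditions exclude at most $24M+8q\delta+4$ values of $k$. For large $q$, a suitable $k$ remains.

For $j$ modulo $q$, put $n_j=j$ if $|j|\le k$, and $n_j=j-q/2$ if $k<j<q-k$. Define points of $\mathbb R/\mathbb Z$ by
$$\alpha_j=jp/q+n_j(\varphi-p/q).$$
Each is within less than $1/(2q)$ of $jp/q$, so they have the same cyclic order as the points $jp/q$. Also $\alpha_{-j}=-\alpha_j$, and $\alpha_j+\varphi=\alpha_{j+1}$ unless $j\equiv k$ or $j\equiv-k-1$.

Let $c(\alpha_j)=2jp$ modulo $2q$. On the open arc between the points with values $2i$ and $2i+2$, let $c=2i+1$. Again $c$ is odd and sends $[0,1/2]$ monotonically onto $\{0,\dots,q\}$. Since $c(\alpha)/(2q)$ is within $1/q$ of $\alpha$, condition (i) holds.

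The same bound shows that $c(\alpha+\varphi)$ and $c(\alpha)+2p$ always differ by at most $4$. They are equal unless $c(\alpha)$ is within $1$ of $2kp$ or of $-2(k+1)p$. Oddness gives the corresponding statement for $\alpha-\varphi$.

Fix $\sigma$ and put $m=c(\sigma)$. We compare two integer intervals: $c(N(\sigma))$ and the set of partners of $m$. If two corresponding endpoints differ, then both lie within $5$ of the same cut index, and $m$ lies within $1$ of a cut index. In that case, by (2), the partner interval has length at least $8q\delta-2\ge2q\delta+20$.

We claim that the two intervals contain the same labels. Suppose $m'$ belongs to only one of them. Say it lies between their upper endpoints, and let $m''\le m'$ be the least index with the label of $m'$. Since $m''$ is marked, it is more than $5$ away from the cut index, so it lies below both upper endpoints. Since $m''\ge m'-2q\delta$, the length bound puts it above both lower endpoints. Thus $m''$ belongs to both intervals. If $m'$ lies between the lower endpoints, use the greatest index with its label instead. This proves the claim, and with it condition (ii).

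**Case 3: $T$ has a fixed point.** We use the coordinates of Lemma 1(b) to define cells, but measure distances in the original intervals. Give index $2j$ to the type $j/q$, and index $2j+1$ to the types between $j/q$ and $(j+1)/q$. Take $q$ so large that every cell has diameter at most $\delta$. Put $w=2q$ and $\operatorname{pos}m=m/w$.

As in Case 1, a type with index $m$ considers possible exactly the indices $m'$ with $|m-m'|\le w$. When there is one apex, we also require $m+m'\ge w$.

Choose $D_0\ge w$ so that types with indices $|m|\ge D_0$ are within $\delta/2$ of the corresponding apex. For large $D$, let the finite model consist of the indices $|m|\le D$, together with a separate pair of partners for each apex. Let $\mathbf y$ be an equilibrium. Partition $Y$ into finitely many sets of diameter at most $\delta$, and label $m$ by the set containing $\mathbf y(m)$.

We send each apex type to its own index, and each type with index $|m|\le D$ to $m$. It remains to define $c$ for $m>D$. The negative end, if present, is treated in the same way.

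Put $\bar m=\min\{m,2D-m\}$. For $D_0+w\le m\le2D-D_0-w$, this reflection sends the window $[m-w,m+w]$ onto the set of partners of $\bar m$. If $D$ is large, there are centers $m_1<m_2$ in $[D,\,2D-D_0-w]$ whose reflected windows carry the same sequence of labels. Define
$$c(m)=\bar m\quad(m\le m_2),\qquad c(m)=c(m-m_2+m_1)\quad(m>m_2).$$

The labels of $c(m)$ agree with those of $\bar m$ up to $m_2+w$. They have period $m_2-m_1$ from $m_1-w$ onward. Hence, for every $m\ge D_0+w$, the window at $m$ carries under $c$ exactly the labels of the partners of $c(m)$. All positions involved are within $\delta/2$ of the apex. For the remaining types, $c$ preserves the partner sets exactly. Lemma 2 applies. □

## 5. Nonexistence of approximate equilibria

### 5.1. An equation without approximate solutions

For a continuous function $g:\Theta\times\Theta\times[0,1]\to[0,1]$, consider the equation
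$$x(\theta)=\sup_{\theta'\in N(\theta)}g(\theta,\theta',x(\theta')),\qquad\theta\in\Theta. \tag{3}$$
A *$\delta$-solution* is any function $x:\Theta\to[0,1]$ for which the two sides differ by at most $\delta$ at every type.

The idea of the next lemma is as follows. An infinite sequence of types approaches the attracting cycle, and each amplifies the value of its predecessor. An observer switches off the source of the sequence if he finds a value of intermediate size. The sequence has no last term, so a value that starts to grow crosses the entire intermediate range. The observer's verdict can therefore not be balanced at a fraction.

**Lemma 3.** *If an admissible set $W$ has an attracting cycle of length $n$, then for some continuous $g$, Equation (3) has no $\delta$-solution with $\delta=1/(1000n)$.*

*Proof.* **Coordinates.** Take a small closed interval $S_0$ centered at $\theta_0$, with an affine coordinate ranging over $[-3,3]$. Transport this coordinate to $S_j=\iota_j(S_{j-1})$ for $j=1,\dots,n-1$. The intervals $S_j$ are disjoint. Since the cycle is attracting,
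$$u<R(u)<0\quad(u<0),\qquad 0\le R(u)\le u\quad(u\ge0).$$

For $1\le j\le n-1$, the types of $S_{j-1}$ that lie in $N(v)$, for $v\in S_j$, are either always those with $u\le v$ or always those with $u\ge v$. Call $j$ *lower* or *upper* accordingly. Reversing the coordinate if necessary, we may assume that $u\in S_{n-1}$ lies in $N(v)$, for $v\in S_0$, exactly when $R(u)\le v$.

Choose a nondegenerate closed interval $O$ in the interior of $N(\theta_0)$ that contains no type of the cycle. After shrinking $S_0$, the interval $O$ is disjoint from every $S_j$. Moreover, every type in $O$ forms a point of $W$ with every type in $S_0$.

**The function $g$.** Choose continuous functions with values in $[0,1]$ as follows.

* $\chi=1$ on $[-2,2]$, and $\chi(\pm3)=0$.
* $\psi=1$ on $[-1,1]$, and $\psi=0$ outside $(-2,2)$.
* $\omega=1$ on $[-2,0]$, and $\omega=0$ outside $(-3,1)$.
* $\beta=1$ on $[0.25,0.75]$, and $\beta=0$ outside $(0.2,0.8)$.
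* $\kappa$ is defined on $O$, vanishes at its endpoints, and attains the value $1$.
* $f=0$ on $[0,0.01]$, $f(z)=\min\{2z,1\}$ for $z\ge0.02$, and $f$ is affine in between.

The function $f$ is nondecreasing and $4$-Lipschitz, and $f(z)\le2z$.

On $S_j$, write $y_j=1-x$ if $j$ is upper, and $y_j=x$ otherwise (including $j=0$). We define $g$ so that (3) takes the following form on $S_1,\dots,S_{n-1}$, $O$ and $S_0$:
$$
\begin{aligned}
y_j(v)&=\sup_{u\le v}\chi(u)\,y_{j-1}(u) &&(j\text{ lower}),\\
1-y_j(v)&=\sup_{u\ge v}\chi(u)\,(1-y_{j-1}(u)) &&(j\text{ upper}),\\
x(o)&=A:=\sup_{u\in S_0}\omega(u)\,\beta(y_0(u)) &&(o\in O),\\
y_0(v)&=z(v):=\max\Big\{\frac B{10},\ \sup_{R(u)\le v}\psi(u)\,f(y_{n-1}(u))\Big\},
\end{aligned}
$$
where $B=\sup_{o\in O}\kappa(o)(1-x(o))$ and an empty supremum is $0$. In each line, $g$ is zero when $\theta'$ lies outside the intervals being read. The cutoffs make it continuous. For $\theta$ outside the intervals $S_j$ and $O$, extend $g$ by Tietze's theorem.

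**Consequences for a $\delta$-solution.** Suppose that one exists. Then $|B-(1-A)|\le\delta$. The function $z$ is nondecreasing, and $|y_0-z|\le\delta$.

Each of the first two operations above sends a nondecreasing function to a nondecreasing function with the same values on $[-2,2]$. Both are $1$-Lipschitz in the supremum norm. Hence $|y_{n-1}-z|\le n\delta$ on $[-2,2]$. With $\eta=4n\delta=0.004$, we obtain
$$z(R(u))\ge f(z(u))-\eta\qquad(|u|\le1), \tag{4}$$
$$z(R(u))\le\max\{B/10,\ f(z(u))\}+\eta\qquad(|u|\le3), \tag{5}$$
$$z(-2)\le B/10+\eta. \tag{6}$$
The last inequality holds because $R(u)\le-2$ forces $u<-2$, where $\psi$ vanishes. Let $v_k=R^k(-2)$, so that $v_k$ increases to $0$.

**First case: $z(v)\ge0.05$ for some $v<0$.** By monotonicity and (4), $z(v_k)\ge0.3$ for large $k$. Take the first such $k$. By (6), $k\ge1$, and by (5), $z(v_k)\le0.604$. Thus $y_0(v_k)\in[0.25,0.75]$, so $A=1$ and $B\le\delta$. But then (6) and (5) give $z(v_k)<0.01$ for every $k$, by induction. This is a contradiction.

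**Second case: $z(v)<0.05$ for all $v<0$.** Since $z\ge B/10$, we have $B<1/2$, and hence $A>0$. Some $u<1$ therefore has $y_0(u)\in(0.2,0.8)$, and so $z(u)\in(0.19,0.81)$. By the case assumption, $u\ge0$, so $R(u)\le u$. Now (4) gives
$$z(u)\ge z(R(u))\ge\min\{2z(u),1\}-\eta>z(u),$$
again a contradiction. □

### 5.2. Two worst-case players

**Theorem 2 (Nonexistence of Robust-Optimization Equilibria).** *Let $W$ be admissible with an attracting cycle. There is a two-player game on $W$ that has no maxmin $\varepsilon$-equilibrium for some $\varepsilon>0$. Each player's payoffs are affine in his own type and depend on no other uncertain parameter.*

*Proof.* Take $g$ and $\delta$ from Lemma 3, and let $L$ be a large integer. Player 1 observes $s$, and player 2 observes $t$. Each chooses a pair $(r,z)$. Here $r$ belongs to a finite subset of his type interval that comes within $1/L$ of every type, and $z\in\{0,1/L,\dots,1\}$. Against the action $(r',z')$, type $\theta$ receives
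$$L(2r\theta-r^2)+2(z-1)\,g(r,r',z')-z^2. \tag{7}$$

Suppose there is a $(1/L)$-equilibrium. We write $o(1)$ for quantities that tend to zero as $L\to\infty$, uniformly over types and such equilibria.

The sum of the last two terms of (7) lies in $[-2,0]$. Comparison with an action whose $r$ is nearest to $\theta$ gives
$$\mathrm E(r-\theta)^2\le L^{-2}+3/L. \tag{8}$$
By uniform continuity, replacing $r$ by $\theta$ inside $g$ changes the expected payoff by $o(1)$. This holds both for the equilibrium strategy and for any action with the nearest $r$.

Let
$$x(\theta)=\sup_{\theta'\in N(\theta)}\mathrm E\,g(\theta,r',z'),$$
where $(r',z')$ is drawn from the opponent's strategy at $\theta'$. Since $z\le1$, the worst case corresponds to this supremum. The worst-case payoff of type $\theta$ is therefore
$$L\theta^2-L\,\mathrm E(r-\theta)^2+x(\theta)^2-2x(\theta)-\mathrm E(z-x(\theta))^2+o(1).$$
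The action nearest to $(\theta,x(\theta))$ guarantees $L\theta^2+x(\theta)^2-2x(\theta)-o(1)$. Hence $\mathrm E(z-x(\theta))^2=o(1)$.

Applying this bound and (8) at $\theta'$ gives
$$\mathrm E\,g(\theta,r',z')=g(\theta,\theta',x(\theta'))+o(1).$$
For large $L$, the function $x$ is thus a $\delta$-solution of (3), contrary to Lemma 3. □

For $W=Q$, the uncertainty set $V$ of this game is itself a quadrilateral. With the uniform prior on $Q$, the same game has a Bayesian equilibrium by [15].

### 5.3. Arbitrary criteria

For a general criterion, we know the choice only under certainty and at one set where an undominated action is excluded. The next proof shows that these two facts suffice to compute a supremum.

**Theorem 3.** *Let $W$ be admissible with an attracting cycle. Under every criterion that is not permissive, some two-signal game on $W$ has no approximate equilibria. In this game, $\Xi$ is a polytope and $\mathbf P$ is affine.*

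*Proof.* There are a set $K$, a vector $\mathbf u\in K$, and an action $a$ optimal for $\mathbf u$, such that $\ell(K,\mathbf e_a)>0$. By continuity, we may perturb $\mathbf u$ and $K$ so that $K$ is a polytope containing $\mathbf u$, and $a$ is the unique optimal action for $\mathbf u$. Since $C(K)$ is compact, there is $\eta>0$ such that $x_a\le1-4\eta$ for all $\mathbf x\in C(K)$. Let $\Xi=K$.

Take $g$ and $\delta$ from Lemma 3. Let $h$ be the reciprocal of a large integer. In each type interval, fix a finite grid that comes within $h$ of every type. For each signal, introduce the following players who observe it. We denote its value by $\theta$.

1. A *locator* chooses a point $r$ of his grid and receives $2r\theta-r^2$.

2. There is a *sender* for each point $\rho$ of the other signal's grid and each $\lambda\in\{h,2h,\dots,1\}$. He receives $0$ for "off" and $g(\rho,r,z)-\lambda$ for "on". Here $r$ and $z$ are the actions of the locator and the reporter (item 5) of his own signal.

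3. There is a *receiver* for each sender $(\rho,\lambda)$ of the other signal. His payoff vector is $\mathbf u$ if that sender is off, and $\xi$ if that sender is on.

4. There is a *comparator* for each receiver of his own signal. He receives $0$ for "off". For "on", he receives $1-2\eta$, minus $1$ if the receiver plays $a$.

5. A *reporter* chooses $z\in\{0,h,\dots,1\}$ and receives $2zv-z^2$. Here $v$ is $h$ times the number of levels $\lambda$ for which comparator $(r,\lambda)$ of his signal is on, and $r$ is the action of his locator.

These payoffs are affine in $(s,t,\xi)$. Consider an $\varepsilon$-equilibrium. We now write $o(1)$ for quantities that tend to zero with $\varepsilon$, for fixed $h$, uniformly over types and equilibria.

Every player other than a receiver faces a single payoff vector. By Definition 2 and compactness, such a player is within $o(1)$ of his maximal expected payoff. Setting $x(\theta)=\mathrm Ev$, we get
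$$\mathrm E(r-\theta)^2\le h^2+o(1),\qquad \mathrm E(z-x(\theta))^2\le h^2+o(1). \tag{9}$$

For a grid point $\rho$ on the axis of $\theta$, let
$$Z(\rho,\theta)=\sup_{\theta'\in N(\theta)}\mathrm E\,g(\rho,r',z'),$$
where $r',z'$ are the actions of the locator and the reporter at $\theta'$. Let $y$ be the supremum, over $\theta'\in N(\theta)$, of the probability that sender $(\rho,\lambda)$ is on. Because $K$ is convex and contains $\mathbf u$, the corresponding receiver of type $\theta$ faces the set
$$\mathbf u+y(K-\mathbf u).$$

If $\lambda\ge Z(\rho,\theta)+h$, then $y=o(1)$, and this set is within $o(1)$ of $\{\mathbf u\}$. For small $\varepsilon$, the receiver plays $a$ with probability at least $1-\eta$. His comparator is then on with probability $o(1)$.

If $\lambda\le Z(\rho,\theta)-h$, then $y=1-o(1)$, and the set is within $o(1)$ of $K$. For small $\varepsilon$, the receiver plays $a$ with probability at most $1-3\eta$. His comparator is then on with probability $1-o(1)$.

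Summing over $\lambda$ and averaging over the locator's action gives
$$|x(\theta)-\mathrm E\,Z(r,\theta)|\le2h+o(1).$$
Together with (9) and the uniform continuity of $g$, this makes $x$ a $\delta$-solution of (3), provided that first $h$ and then $\varepsilon$ are small enough. This contradicts Lemma 3. □

**Theorem 4 (Impossibility Theorem).** *For a convex criterion, the following three conditions are equivalent.*

*Condition 1) Every game of Section 3.1, with arbitrary type spaces, has an equilibrium.*

*Condition 2) Every polyhedral two-signal game on the quadrilateral $Q$ has approximate equilibria.*

*Condition 3) The criterion is permissive.*

*Condition 2 implies Condition 3 even if the criterion is not convex.*

*Proof.* Condition 1 implies Condition 2. Condition 2 implies Condition 3 by Theorem 3 and Example 3.

Suppose the criterion is permissive. For each type, select one element of $V$ consistent with it, and let the type best respond to that scenario alone. The resulting correspondence on the product of all the types' simplices has nonempty convex values. Each type's best responses depend on finitely many coordinates, so its graph is closed in the product topology. It therefore has a fixed point [6].

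At this fixed point, every type mixes actions that are optimal for one vector of its set $K_i$. By permissiveness and convexity, the mixture belongs to $C(K_i)$. □

In particular, minimax regret and every Hurwicz criterion fail to have approximate equilibria in some polyhedral game.

## 6. Comparison of uncertainty sets

We now show that, for polygons and analytic ovals, Theorems 1 to 3 leave few cases undecided. Let the state $(\omega_1,\omega_2)$ range over a planar convex set $\Omega$. Let the signals be $s=\omega_1$ and $t=\omega_2+\lambda\omega_1$, and let $W_\lambda$ be the set of possible signal pairs.

**Theorem 5 (Dichotomy).** *Let $\Omega$ be a convex polygon in which no two vertices have the same first coordinate, or a convex body with real-analytic boundary of positive curvature. For all but countably many $\lambda$, the set $W_\lambda$ is admissible, and the following conditions are equivalent under every convex criterion that is not permissive.*

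*Condition 1) Every two-signal game on $W_\lambda$ has approximate equilibria.*

*Condition 2) $W_\lambda$ has no cycle.*

*For maxmin, Condition 1 may be restricted to two-player games.*

*Proof.* Only finitely many $\lambda$ give an inadmissible set. We work on an interval between them, and regard $T_\lambda$ as a map of $\partial\Omega$.

If $T_\lambda$ has a fixed point or no periodic point, there is no cycle. Condition 1 then holds by Theorem 1 and Denjoy's theorem. It remains to treat rotation numbers $p/q$ in lowest terms with $q\ge2$. For these, we show that there is an attracting cycle for all but countably many $\lambda$. Theorems 2 and 3 then complete the proof.

As $\lambda$ increases, the chord from $z$ to $\gamma_2z$ turns about $z$. With a suitable orientation, a continuous family of lifts $\tilde T_\lambda$ is therefore nondecreasing in $\lambda$. The increase at $z$ is strict unless $\gamma_1z$ is a vertex that remains a turning point for $t$.

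If this exception occurs at both $z$ and $T_\lambda z$, then $z$ and $\gamma_1z$ are vertices with the same first coordinate. They must coincide, so $T_\lambda$ has a fixed point. Now put
$$F_\lambda(z)=\tilde T_\lambda^{\,q}(z)-z-p.$$
It follows that, whenever $T_\lambda$ has rotation number $p/q$ with $q\ge2$,
$$F_{\lambda'}(z)-F_\lambda(z)\ \text{ has the sign of }\ \lambda'-\lambda\qquad\text{for all }z. \tag{10}$$

*Polygons.* By (10), for each vertex and each $p/q$, at most one $\lambda$ makes that vertex periodic with rotation number $p/q$. Discard these values. The involutions preserve the set of periodic points, and the turning points are vertices. So every periodic point now traces a cycle that avoids the vertices, and its return map is locally affine.

If every such return map had slope $1$, the periodic points would form a nonempty open and closed subset of the boundary. This set would contain the vertices, which is impossible. Hence some return map has slope different from $1$. That cycle or its reverse is attracting.

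*Analytic boundaries.* By (10), for each $p/q$, at most two values of $\lambda$ have $\min F_\lambda=0$ or $\max F_\lambda=0$. Discard these values. Then $F_\lambda$ takes both signs, and by analyticity it has finitely many zeros on the circle. At one of them it passes from positive to negative, so this periodic point is attracting.

Every point in its orbit under $\gamma_1,\gamma_2$ is attracting or repelling for $T_\lambda^q$. No turning point has either property, since the involution fixing it conjugates $T_\lambda^q$ to its inverse. The orbit therefore traces an attracting cycle. □

Ellipses are safe for every choice of the signals. Our last result shows that this safety is fragile.

**Theorem 6.** *Among planar convex bodies with $C^2$ boundary of positive curvature, in the $C^2$ topology, those with an attracting cycle contain an open dense set. On each of them, the conclusions of Theorems 2 and 3 hold.*

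*Proof.* Having a cycle with $R'(\theta_0)\ne1$ is an open condition, by the implicit function theorem. Such a cycle or its reverse is attracting.

For density, first approximate the body by an analytic one, $\Omega$. Its billiards have no apex, and $\tilde T_\lambda$ is strictly increasing in $\lambda$. By the facts in Section 2, some arbitrarily small $\lambda$ gives a rational rotation number.

If $F_\lambda\equiv0$, all orbits are periodic, and all but finitely many of them trace cycles. Otherwise, $F_\lambda$ vanishes somewhere but not everywhere. By (10), a further small change of $\lambda$ makes it take both signs, which gives a cycle as in the preceding proof.

Finally, $R'(\theta_0)$ is a product with one factor for each boundary point of the cycle, namely the slope of the boundary there or its reciprocal. Perturb the boundary near one of these points, keeping the point and changing the slope. This gives $R'(\theta_0)\ne1$. □

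## 7. Conclusions

With a continuum of types, a convex distribution-free criterion in the sense of Definition 2 can guarantee equilibrium only by allowing every undominated action. Polyhedral uncertainty and approximate optimization do not remove this obstacle. For the other convex criteria, existence depends on the shape of the uncertainty set. With two scalar signals, approximate equilibria exist for all continuous payoffs on ellipses and admissible triangles, and fail for some payoffs on a quadrilateral and on generic smooth ovals.

Three questions remain open here. Theorem 5 leaves out countably many signals for each set, including cases in which all periodic orbits attract from one side only. Theorem 1 gives approximate equilibria and makes no claim about exact ones. Finally, our positive results concern two scalar signals, and we do not know which shapes are safe when there are more signals or the signals are vectors.
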